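\documentclass[a4paper,11pt]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{deff}[thm]{Definition}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bo}[1]{\mathbf{#1}}
\numberwithin{equation}{section}

\title[Limits of the forward difference method]{Limits of the forward difference method for planar partitions with an anisotropic perimeter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the Modica--Mortola approximation of the anisotropic length of a planar partition, with the quartic potential, forward differences, and an interface width of $\kappa$ grid steps. In the $\Gamma$-limit the prescribed norm $\varphi$ is replaced by a norm $\sigma_\kappa$. For four polygonal norms, including the $\ell^1$ norm, we prove that $\sigma_\kappa$ is proportional to $\varphi$ for every $\kappa$. For ten other norms the distortion has exact order $\kappa^{-2}\cdot\kappa^{-2}=\kappa^{-4}$ as $\kappa\to\infty$. For every norm which is not a multiple of one of these fourteen it is at least of order $\kappa^{-2}$. It has exact order $\kappa^{-1}$ if $\varphi$ has a corner outside three directions determined by the grid.
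\end{abstract}

\maketitle

\section{Introduction}

A norm $\varphi$ on $\R^2$ assigns to a regular set $\Omega$, with unit normal $\nu$, the anisotropic perimeter
\[ \Per_\varphi(\Omega)=\int_{\partial\Omega}\varphi(\nu)\,d\mathcal H^1 .\]
Partitions into cells of given areas with least total perimeter are rarely known explicitly. Oudet \cite{oudet} computed them in the Euclidean case by means of the Modica--Mortola theorem. Bogosel \cite{bogosel} extended the method to anisotropies. He proved that, under the area constraints and the condition $u_1+\dots+u_n=1$, the functionals
\begin{equation}\label{cont}
\sum_{i=1}^n\int_D\Big(\varepsilon\varphi(\nabla u_i)^2+\frac1\varepsilon W(u_i)\Big),\qquad W(s)=s^2(1-s)^2,
\end{equation}
$\Gamma$-converge to one third of the total anisotropic perimeter in $D$.

The computations in \cite{bogosel} use finite differences on an $N\times N$ grid with $\varepsilon=\kappa/N$ and $\kappa\in[1,4]$, the grid being refined as $\varepsilon$ decreases. This regime is not covered by the theorem. For the Euclidean norm, Braides and Yip \cite{by} showed that one obtains the perimeter when $\varepsilon N\to\infty$, the energy of a spin system when $\varepsilon N\to0$, and an intermediate surface energy when $\varepsilon N$ is fixed. The Ambrosio--Tortorelli functional behaves similarly \cite{bbz}, and forward differences also produce errors depending on the direction for the total variation \cite{cc}. We are not aware of results describing how the effect of the grid on \eqref{cont} depends on $\varphi$. This is the question we address, for forward differences and for norms independent of the position.

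Our first contribution is that for four norms, one of which is the $\ell^1$ norm, the grid only multiplies the limit energy by a constant. For these norms the discrete minimizers converge to optimal partitions, whatever the value of $\kappa$.

Our second and main contribution is a lower bound for all other norms, with no regularity assumption. Up to multiples, exactly fourteen norms have a distortion $o(\kappa^{-2})$ as $\kappa\to\infty$, even along a subsequence. Only the four norms above have a distortion $o(\kappa^{-4})$. Thus, for any other norm and any sufficiently large fixed $\kappa$, refining the grid leads to a different Wulff shape. The precise statement is Theorem \ref{main}.

The proof compares $\varphi^2$ with quadratic forms touching it from one side, as in the theory of viscosity solutions \cite{cil}. This leads to a singular obstacle problem for the unit ball of $\varphi$, which we solve completely. To bound the energy from below we modify the potential so that a prescribed profile becomes an exact lattice solution. This device is known from \cite{fzk,finel}, and related discrete Bogomolny identities appear in \cite{sw}.

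\section{Preliminaries}

Throughout, $\varphi$ is a norm on $\R^2$, $W(s)=s^2(1-s)^2$, $\kappa>0$ and $\tau=1/\kappa$. For a function $u$ on $\Z^2$ with values in $[0,1]$ we set
\[ \Delta u(x)=\big(u(x+e_1)-u(x),\,u(x+e_2)-u(x)\big),\qquad
e(u,x)=\kappa\varphi(\Delta u(x))^2+\tau W(u(x)).\]
We call $\{x,x+e_1,x+e_2\}$ the stencil at $x$.

Let $D=(0,1)^2$, and fix $n\geq2$ positive areas with sum $1$. Functions on $\{0,\dots,N-1\}^2$ are identified with functions on $D$ which are constant on squares of side $1/N$. The discretization of \eqref{cont} with $\varepsilon=\kappa/N$ is
\[ F_N(\bo u)=\frac1N\sum_{i=1}^n\sum_x e(u_i,x),\]
where we sum over the stencils contained in the grid. We put $F_N=+\infty$ unless the $u_i$ are grid functions with values in $[0,1]$, with sum $1$ and with the prescribed integrals.

For $m\in\Z^2\setminus\{0\}$ let $m^\perp=(-m_2,m_1)$. We denote by $\A(m)$ the set of $m^\perp$-periodic functions $u:\Z^2\to[0,1]$ which equal $0$ for $x\cdot m\ll0$ and $1$ for $x\cdot m\gg0$. For such functions, sums are taken over the cylinder $\Z^2/\Z m^\perp$, and $E_m(u)=\sum_x e(u,x)$. Define
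\[ \sigma_\kappa(m)=\inf\{E_{lm}(u)/l:\ l=1,2,\dots,\ u\in\A(lm)\}.\]
Translation by $k\in\Z^2$ splits the cylinder into $|k\cdot m|$ infinite orbits if $k\cdot m\ne0$, and into finite cycles otherwise. Hence, for every function $\Psi$ and every $u\in\A(m)$,
\begin{equation}\label{tel}
\sum_x\big[\Psi(u(x+k))-\Psi(u(x))\big]=(k\cdot m)\big(\Psi(1)-\Psi(0)\big).
\end{equation}

The next result is the analogue of the critical case in \cite{by}. Its proof is standard.

\begin{prop}\label{gamma}
The function $\sigma_\kappa$ extends to a norm on $\R^2$. As $N\to\infty$, sequences on which $F_N$ is bounded are precompact in $L^1(D)^n$, and $F_N$ $\Gamma$-converges to
\[ F(\bo u)=\sum_{i=1}^n\int_{S(u_i)}\sigma_\kappa(\nu_{u_i})\,d\mathcal H^1 .\]
Here $S(u_i)$ is the jump set in $D$, and $F=+\infty$ unless $\bo u\in BV(D,\{0,1\})^n$ is a partition with the prescribed areas.
\end{prop}

\begin{proof}
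Repeating periods shows that $\sigma_\kappa(lm)=l\sigma_\kappa(m)$. The identity $e(1-u,x)=e(u,x)$ shows that $\sigma_\kappa$ is even. With $\chi=1_{\{u>1/2\}}$ we have $|\Delta\chi(x)|+|u(x)-\chi(x)|^2\le Ce(u,x)$. This gives the compactness and the bound $\sigma_\kappa(m)\ge c|m|$.

Given non-parallel $m,m'$, consider the periodic broken line with sides $lm^\perp$ and $lm'^\perp$, and the function equal to $0$ and $1$ on its two sides. Insert almost optimal periodic functions in strips of fixed width along the segments, outside fixed neighborhoods of the vertices. Each vertex costs $O(1)$ as $l\to\infty$, so $\sigma_\kappa(m+m')\le\sigma_\kappa(m)+\sigma_\kappa(m')$. Thus $\sigma_\kappa$ extends to a norm.

For the liminf inequality we apply the blow-up method \cite{fm} to each phase. At $\mathcal H^1$-almost every jump point, with unit normal $\nu$, the limit of the energy measures has a density $\theta$, and we must show that $\theta\ge\sigma_\kappa(\nu)$. A diagonal argument gives functions $u_R$ on lattice discs of radius $R\to\infty$, with energy at most $2R\theta+o(R)$ and with $\sum|u_R-1_{\{x\cdot\nu>0\}}|=o(R^2)$. Fix $\eta>0$. This last sum is $o(R)$ on some annulus of width $4$ lying between the radii $(1-\eta)R$ and $R$. Outside the middle circle of this annulus replace $u_R$ by $1_{\{x\cdot\nu>0\}}$. Choose $m\in\Z^2$ with $|m-(2R+10)\nu|\le1$ and repeat periodically the slab $-|m|^2/2\le x\cdot m^\perp<|m|^2/2$. Since $e(u,x)$ is Lipschitz in the three values of $u$, we obtain an element of $\A(m)$ with energy at most $2R\theta+C\eta R+o(R)$. The claim follows.

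For the limsup inequality we first ignore the areas. Every partition with finite perimeter is an $L^1$ limit of polygonal partitions, with convergence of the perimeters of the cells \cite{baldo,bcg}. By Reshetnyak's continuity theorem it suffices to treat polygonal partitions, and we may take rational vertices. Along each edge we insert $(u,1-u)$ in the two phases concerned, with $u$ almost optimal, as above.

To restore the areas, take $n$ disjoint grid squares of side about $\rho$, around density points of the $n$ limit phases. For small $\rho$ and large $N$ each phase has mass at least $\rho^2/2$ in their union, while the errors in the areas tend to $0$. Refill the squares row by row with the corrected masses. This costs $O(\rho)$, and a diagonal argument concludes the proof.
\end{proof}

A constant factor does not change the optimal partitions, which motivates the following definition.

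\begin{deff}
The distortion of $\varphi$ is $\displaystyle\delta_\kappa(\varphi)=\max_{\{\varphi=1\}}\sigma_\kappa-\min_{\{\varphi=1\}}\sigma_\kappa$.
\end{deff}

It vanishes exactly when $\sigma_\kappa$ is a multiple of $\varphi$, and $\delta_\kappa(t\varphi)=\delta_{t\kappa}(\varphi)$ for $t>0$.

The stencil singles out the two sets
\[ K=\{e_1,\,e_2,\,e_1-e_2\},\qquad V=\{\pm(1,0),\,\pm(1,1),\,\pm(0,1)\}.\]
The rays through $V$ divide the plane into six \emph{sectors}, corresponding to the orderings of $0,\xi_1,\xi_2$. If $v,v'\in V$ are consecutive and $\xi=xv+yv'$ with $x,y\geq0$, then the numbers $|k\cdot\xi|$, $k\in K$, are $x$, $y$ and $x+y$. Every quadratic form can be written uniquely as $q(\xi)=\sum_{k\in K}a_k(k\cdot\xi)^2$, with coefficients of any sign. We put
\[ M_j(q,\nu)=\sum_{k\in K}a_k(k\cdot\nu)^j .\]

A \emph{profile} is a solution $U:\R\to(0,1)$ of $U'=g(U)$, where $g(s)/(s(1-s))$ is a polynomial which is positive on $[0,1]$. We write
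\[ \nabla^\nu U(t)=\kappa\big(U(t+\tau\nu_1)-U(t),\,U(t+\tau\nu_2)-U(t)\big).\]
Since $U$ increases, this vector belongs to every closed sector containing $\nu$. We have
\begin{equation}\label{prof}
\sigma_\kappa(\nu)\le\int_\R\big(\varphi(\nabla^\nu U)^2+W(U)\big)\,dt .
\end{equation}
For rational directions this follows by taking $u(x)=U(t+\tau x\cdot\nu)$, cutting off the exponential tails and averaging in $t$. The general case follows by continuity.

Let $I_q(U,\nu)$ be the integral in \eqref{prof} with $q$ in place of $\varphi^2$. If $q(\nu)=1$, Plancherel's formula and the expansion of $2-2\cos x$ give
\begin{equation}\label{exp}
I_q(U,\nu)=\int\big(U'^2+W(U)\big)-\frac{\tau^2M_4}{12}\int U''^2+\frac{\tau^4M_6}{360}\int U'''^2+O(\tau^6).
\end{equation}
The first integral is at least $2\int_0^1\sqrt W=1/3$. Equality holds for the profile $U_0$ given by $g(s)=s(1-s)$, for which $\int U_0''^2=1/30$. Therefore
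\begin{equation}\label{upper}
\sigma_\kappa(\nu)\le\frac13-\frac{\tau^2}{360}M_4(q,\nu)+O(\tau^4)
\end{equation}
whenever $q(\nu)=1$ and $\varphi^2\le q$ at all the values of $\nabla^\nu U_0$. Since $|U_0''|\le U_0'$, we have $\nabla^\nu U_0=U_0'\,(\nu+O(\tau))$ uniformly in $t$. So for small $\tau$ it is enough that $\varphi^2\le q$ near $\nu$. For $\nu=v/\varphi(v)$ with $v\in V$, the vector $\nabla^\nu U_0$ is parallel to $v$, and we get
\begin{equation}\label{upperV}
\frac{\sigma_\kappa(v)}{\varphi(v)}\le\frac13-\frac{\tau^2}{360\,\varphi(v)^2}+O(\tau^4).
\end{equation}

\section{Main Results}

The six points of $V$ lie on the ellipse $\{q_0=1\}$, where $q_0(\xi)=\xi_1^2-\xi_1\xi_2+\xi_2^2$. They divide it into six closed arcs.

\begin{deff}
A norm is exceptional if its unit ball is the convex hull of some of these six points and some of these six arcs.
\end{deff}

If the ball contains all of $V$, each of the three pairs of opposite arcs may be present or absent, which gives eight norms. If it omits one of the three pairs of points, only one pair of arcs is available, which gives six more. Four of these fourteen norms are polygonal:
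\begin{equation}\label{four}
|\xi_1|+|\xi_2|,\quad |\xi_1|+|\xi_1-\xi_2|,\quad |\xi_2|+|\xi_1-\xi_2|,\quad \max\{|\xi_1|,|\xi_2|,|\xi_1-\xi_2|\}.
\end{equation}

\begin{thm}\label{main}
Let $\varphi$ be a norm on $\R^2$. There are $c,C,\kappa_0>0$, depending on $\varphi$, such that the following hold.
\begin{itemize}
\item[(i)] If $\varphi$ is a multiple of a norm in \eqref{four}, then $\delta_\kappa(\varphi)=0$ for every $\kappa>0$.
\item[(ii)] If $\varphi$ is a multiple of one of the other ten exceptional norms, then $c\kappa^{-4}\le\delta_\kappa(\varphi)\le C\kappa^{-4}$ for $\kappa\ge\kappa_0$.
\item[(iii)] If $\varphi$ is not a multiple of an exceptional norm, then $\delta_\kappa(\varphi)\ge c\kappa^{-2}$ for $\kappa\ge\kappa_0$.
\item[(iv)] We always have $\delta_\kappa(\varphi)\le C\kappa^{-1}$ for $\kappa\ge\kappa_0$. If $\varphi$ is not differentiable at some $\nu$ with $\nu_1\nu_2(\nu_1-\nu_2)\ne0$, then also $\delta_\kappa(\varphi)\ge c\kappa^{-1}$ for $\kappa\ge\kappa_0$.
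\end{itemize}
\end{thm}

\subsection{The four polygonal norms}

Let
\[ \omega_\kappa=\inf\sum_{j\in\Z}\big(\kappa(s_{j+1}-s_j)^2+\tau W(s_j)\big),\]
the infimum being taken over sequences in $[0,1]$ equal to $0$ for $j\ll0$ and to $1$ for $j\gg0$.

\begin{prop}\label{chord}
Let $\varphi$ be exceptional. Then $\sigma_\kappa(v)\le\omega_\kappa$ for each $v\in V$ with $\varphi(v)=1$, and $\sigma_\kappa=\omega_\kappa$ on every segment contained in $\{\varphi=1\}$.
\end{prop}

\begin{proof}
For $v=(1,0),(1,1),(0,1)$ and $u(x)=s_{x\cdot v}$ we have $\Delta u(x)=(s_{j+1}-s_j)v$ with $j=x\cdot v$. This proves the first assertion. By convexity, $\sigma_\kappa\le\omega_\kappa$ on the segments.

A maximal segment joins two points of $V$ which are not opposite. It lies on a line $p\cdot\xi=1$, where $\varphi(\xi)\ge|p\cdot\xi|$ for all $\xi$ and, up to sign,
\[ p\in K\quad\text{or}\quad p\in\{e_1+e_2,\ e_2-2e_1,\ e_1-2e_2\}.\]
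We claim that every $u\in\A(m)$ satisfies
\begin{equation}\label{diag}
\sum_x(p\cdot\Delta u(x))^2\ge\sum_x(u(x+p)-u(x))^2 .
\end{equation}
For $p\in K$ the two sums are equal. In the other cases we may label the stencil as $y,y+k,y+k'$ so that $p=k+k'$. Let $a,b,c,d$ be the values of $u$ at $y,y+k,y+k',y+p$. Then $p\cdot\Delta u=b+c-2a$, and
\begin{align*}
(b+c-2a)^2&=2(b-a)^2+2(c-a)^2-(b-c)^2,\\
(d-a)^2+(a+d-b-c)^2&=(b-a)^2+(d-c)^2+(c-a)^2+(d-b)^2-(b-c)^2 .
\end{align*}
The right-hand sides have the same sum over the cylinder, which proves \eqref{diag}.

Splitting the cylinder into orbits of $p$, we obtain $E_m(u)\ge\omega_\kappa|p\cdot m|$. Hence $\sigma_\kappa(\nu)\ge\omega_\kappa|p\cdot\nu|$ for all $\nu$.
\end{proof}

For the norms \eqref{four} we conclude that $\sigma_\kappa=\omega_\kappa\varphi$. This proves part (i).

\subsection{Comparison with quadratic forms}

We now prove a converse of \eqref{upper}. The coefficients $a_k$ may be negative, so we cannot treat the three edges of the stencil separately.

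\begin{prop}\label{calib}
Let $q$ be positive definite, with $q(\nu)=\varphi(\nu)^2=1$ and $q\le\varphi^2$ near $\nu$. There are polynomials $z_1,z_2$ such that, for small $\tau$, the profile $U$ given by
\[ g(s)=s(1-s)\big(1+\tau^2z_1(s)+\tau^4z_2(s)\big)\]
satisfies $\sigma_\kappa(\nu)\ge I_q(U,\nu)-O(\tau^6)$. In particular,
\begin{equation}\label{lower}
\sigma_\kappa(\nu)\ge\frac13-\frac{\tau^2}{360}M_4(q,\nu)-O(\tau^4).
\end{equation}
If $\varphi^2=q$, the estimates are uniform in $\nu$.
\end{prop}

\begin{proof}
\emph{Step 1. A modified potential.} Let $T_k:[0,1]\to[0,1]$ be the flow of $g$ at time $\tau k\cdot\nu$. Then $T_k'=1+O(\tau)$ uniformly. Define
\[ A_k(s)=2\int_0^s(T_ky-y)\,dy,\quad B_k(s)=2\int_0^s(T_k^{-1}y-y)\,dy,\quad \widetilde W=\kappa^2\sum_{k\in K}a_k(A_k+B_k).\]
Young's identity $\int_0^aT_k+\int_0^{T_ka}T_k^{-1}=aT_ka$ gives, for $a,b\in[0,1]$,
\begin{equation}\label{young}
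\begin{split}
R_k(a,b)&:=(b-a)^2+A_k(a)+B_k(b)\\
&\phantom{:}=2\int_{T_ka}^b(T_k^{-1}y-a)\,dy=(1+O(\tau))(b-T_ka)^2 .
\end{split}
\end{equation}
In particular $A_k+B_k$ and $\widetilde W$ vanish at $0$ and $1$.

Put $g_1=g$ and $g_{j+1}=gg_j'$. Taylor's formula for the flow gives
\[ \widetilde W'=2g_2+\frac{\tau^2M_4}{6}g_4+\frac{\tau^4M_6}{180}g_6+O(\tau^6g).\]
Integrating from the nearer endpoint of $[0,1]$, we find
\[ \widetilde W=g^2+\frac{\tau^2M_4}{12}(2g_1g_3-g_2^2)+\frac{\tau^4M_6}{360}(2g_1g_5-2g_2g_4+g_3^2)+O(\tau^6W).\]
Every $g_j$ is divisible by $g$. In the expansion of $\widetilde W/W$, the coefficient of $\tau^2$ is therefore $2z_1$ plus a fixed polynomial. The coefficient of $\tau^4$ is $2z_2$ plus a polynomial determined by $z_1$. We choose $z_1,z_2$ so that both vanish. Then
\begin{equation}\label{Wt}
|\widetilde W-W|\le C\tau^6W .
\end{equation}

\emph{Step 2. An inequality on each stencil.} Given $u$ and $x$, set
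\[ \mathcal R(x)=\sum_{j=1}^2a_{e_j}R_{e_j}\big(u(x),u(x+e_j)\big)+a_{e_1-e_2}R_{e_1-e_2}\big(u(x+e_2),u(x+e_1)\big).\]
We claim that, for small $\tau$,
\begin{equation}\label{point}
\varphi(\Delta u)^2-q(\Delta u)+\mathcal R\ge0 .
\end{equation}
Let $r_j=u(x+e_j)-T_{e_j}u(x)$. Since $T_{e_1-e_2}T_{e_2}=T_{e_1}$, we have
\[ u(x+e_1)-T_{e_1-e_2}u(x+e_2)=r_1-(1+O(\tau))r_2 .\]
Thus \eqref{young} yields $\mathcal R=q(r)+O(\tau)|r|^2$. This proves \eqref{point} when $\Delta u$ lies in a fixed open cone $\mathcal C$ around $\nu$ on which $q\le\varphi^2$.

For the remaining case write $q(\xi)=(p\cdot\xi)^2+(d\cdot\xi)^2$, with $p\cdot\nu=1$ and $d\cdot\nu=0$. Near $\nu$, the convex function $\varphi(\xi)-p\cdot\xi$ is nonnegative and vanishes only on the ray through $\nu$. Hence $\varphi(\xi)>|p\cdot\xi|$ outside $\R\nu$. By compactness there is $\theta\in(0,1)$ such that
\[ \varphi(\xi)^2\ge(p\cdot\xi)^2+\theta(d\cdot\xi)^2\qquad\text{for all }\xi .\]
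We have $\Delta u=G+r$ with $G=\tau g(u(x))(\nu+O(\tau))$. If $\Delta u\notin\mathcal C$, then $|G|\le C|r|$, and so $|d\cdot G|\le C\tau|r|$. The left-hand side of \eqref{point} is then at least
\[ -(1-\theta)(d\cdot r)^2+q(r)-C\tau|r|^2\ge\theta q(r)-C\tau|r|^2\ge0 .\]

\emph{Step 3. Summation.} Let $\ell=-\kappa\sum_ka_kB_k(1)k$. For $u\in\A(m)$, formula \eqref{tel} gives
\[ \sum_x\big(\kappa q(\Delta u)+\tau\widetilde W(u)\big)=\kappa\sum_x\mathcal R(x)+\ell\cdot m .\]
By \eqref{Wt} and \eqref{point}, $(1+C\tau^6)E_m(u)\ge\ell\cdot m$. This holds for every $m$, so $(1+C\tau^6)\sigma_\kappa(\nu)\ge\ell\cdot\nu$.

On the other hand, $R_k(U(t),U(t+\tau k\cdot\nu))=0$. Integrating in $t$ and summing over $k$, we obtain
\[ \ell\cdot\nu=\int\big(q(\nabla^\nu U)+\widetilde W(U)\big)=I_q(U,\nu)+O(\tau^6).\]
This proves the first assertion. Estimate \eqref{lower} follows from \eqref{exp}, because $\int U''^2=\int_0^1gg'^2=1/30+O(\tau^2)$. If $\varphi^2=q$, the cone is not needed, and all the constants are uniform since $z_1,z_2$ depend polynomially on $M_4,M_6$.
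\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (ii)]
We may assume that $\varphi$ is exceptional. For $q_0$ all the $a_k$ equal $1/2$. At a point $\nu=xv+yv'$ of the ellipse we have $x^2+xy+y^2=1$, and therefore
\[ M_4(q_0,\nu)=1,\qquad M_6(q_0,\nu)=1+\tfrac32x^2y^2(x+y)^2 .\]
Put $c_\kappa=1/3-\tau^2/360$. By \eqref{upper} and \eqref{upperV}, we have $\sigma_\kappa\le c_\kappa+C\tau^4$ at all the extreme points of the unit ball, hence on $\{\varphi=1\}$. Since $\varphi^2\ge q_0$, Proposition \ref{calib} for the norm $\sqrt{q_0}$ gives $\sigma_\kappa\ge c_\kappa-C\tau^4$ on the arcs. Together with Proposition \ref{chord} for $\sqrt{q_0}$, it also gives $\omega_\kappa\ge c_\kappa-C\tau^4$. So the same lower bound holds on the segments, and $\delta_\kappa(\varphi)\le C\tau^4$.

Now choose $\nu,\nu'$ inside an arc of $\{\varphi=1\}$, with $M_6(q_0,\nu)>M_6(q_0,\nu')$. Let $U$ be the profile associated with $\nu$ by Proposition \ref{calib}. Using it in \eqref{prof} for $\nu'$, we get
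\[ \sigma_\kappa(\nu)-\sigma_\kappa(\nu')\ge\frac{\tau^4}{360}\big(M_6(q_0,\nu)-M_6(q_0,\nu')\big)\int U'''^2-O(\tau^6)\ge c\tau^4 .\qedhere\]
\end{proof}

\subsection{Norms with small distortion}

We prove part (iii). Suppose that $\kappa^2\delta_\kappa(\varphi)\to0$ along a sequence $\kappa\to\infty$. We must show that a multiple of $\varphi$ is exceptional.

\medskip\noindent\emph{Step 1. Conditions at points of contact.}
The oscillation of the functions $360\kappa^2(1/3-\sigma_\kappa/\varphi)$ tends to zero. They are bounded below by \eqref{upperV}. They are bounded above by \eqref{lower}, applied where a circumscribed circle touches the unit ball. A subsequence therefore converges to a constant $\Lambda$, and $\Lambda\ge\varphi(v)^{-2}$ for $v\in V$. We pass to the limit in \eqref{upper} and \eqref{lower}, and then replace $\varphi$ by $\sqrt\Lambda\,\varphi$. This gives the following properties, where contact is understood locally.
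\begin{itemize}
\item[(A)] If $q$ touches $\varphi^2$ from above at $\nu\neq0$, then $M_4(q,\nu)\le\varphi(\nu)^4$.
\item[(B)] If $q$ is positive definite and touches $\varphi^2$ from below at $\nu\neq0$, then $M_4(q,\nu)\ge\varphi(\nu)^4$.
\item[(C)] For $v\in V$ we have $\varphi(v)\ge1$. If $\varphi(v)>1$, then $\varphi$ is differentiable at $v$.
\end{itemize}
For the last assertion, let $p\pm d$ be distinct subgradients at $v$. Then $\varphi(\xi)\ge|p\cdot\xi|+|d\cdot\xi|$, so (B) applies to $q=(p\cdot\xi)^2+(d\cdot\xi)^2$. As $k\cdot v\in\{0,\pm1\}$, we have $M_4(q,v)=q(v)=\varphi(v)^2$. Thus $\varphi(v)\le1$.

\medskip\noindent\emph{Step 2. An obstacle problem.}
Fix consecutive $v,v'\in V$, and for $\lambda\in[0,1]$ put
\[ f(\lambda)=\varphi(\lambda v+(1-\lambda)v'),\qquad w(\lambda)=\lambda(1-\lambda).\]
The function $f$ is positive, convex and Lipschitz. On this segment a quadratic form becomes a polynomial $q(\lambda)$ of degree at most two, and
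\[ M_4=q+ww'q'-\tfrac32w^2q''.\]
Indeed, this operator maps $\lambda^2,(1-\lambda)^2,1$ to $\lambda^4,(1-\lambda)^4,1$. For fixed $\lambda\in(0,1)$, consider
\[ q(\mu)=\big(f(\lambda)+s(\mu-\lambda)\big)^2+\gamma(\mu-\lambda)^2 .\]
The corresponding form is positive definite if $\gamma>0$. At $\mu=\lambda$ it satisfies
\[ f^4-M_4=H(\lambda,f,s)+3w^2\gamma,\qquad H(\lambda,f,s):=f^4-f^2-2ww'fs+3w^2s^2 .\]

If a parabola with second derivative $c>0$ touches $f$ from below at $\lambda$, then (B) with $\gamma=cf(\lambda)/2$ gives $c\le C/w^2$. Hence $f$ is locally semiconcave. Being convex, it is locally $C^{1,1}$ on $(0,1)$. At a point where $f''$ exists, (A) applies with every $\gamma>ff''$, and (B) with every $\gamma\in(0,ff'')$. So $H+3w^2ff''\ge0$, with equality if $f''>0$. In other words,
\begin{equation}\label{ode}
3w^2ff''=\max\{-H(\lambda,f,f'),0\}.
\end{equation}
Consequently $f\in C^2(0,1)$. Positive solutions of the Cauchy problem for \eqref{ode} are unique. Thus $f$ coincides with a tangent line on any interval, containing the point of contact, on which that line is positive and satisfies $H\ge0$.

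\medskip\noindent\emph{Step 3. Tangent lines.}
Let $\alpha=f+(1-\lambda)f'$ and $\beta=f-\lambda f'$ be the values of the tangent at $1$ and at $0$. The function $\alpha$ is nondecreasing and $\beta$ is nonincreasing. Put
\[ X=\lambda/f,\qquad Y=(1-\lambda)/f,\qquad a=\alpha X,\qquad b=\beta Y,\]
so that $a+b=1$. Computing $M_4$ for the square of the tangent, we find $H=f^4(1-M)$, where
\[ M=aX^2+bY^2+3ab(X+Y)^2 .\]

We claim that $\alpha,\beta>0$ on $(0,1)$. Suppose that $\beta\le0$ at some point, and hence on an interval $[\lambda_*,1)$. For a line with $\beta\le0$ we have, wherever the line is positive,
\[ M\le aX^2(1+3b)=a^3(4-3a)\alpha^{-2}\le\alpha^{-2}.\]
If one of these tangents had $\alpha\ge1$, then $f$ would follow it down to its zero in $[0,1)$, which is impossible. So $0<\alpha<1$ on $[\lambda_*,1)$. Using \eqref{ode} and $f\le\alpha\lambda$, we obtain
\[ \alpha'=(1-\lambda)f''\le\frac{\alpha(1-\alpha^2)}{3(1-\lambda)}\le\frac{2(1-\alpha)}{3(1-\lambda)} .\]
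Hence $(1-\alpha)(1-\lambda)^{-2/3}$ is positive and nondecreasing. This contradicts $1-\alpha\le f(1)-\alpha=O(1-\lambda)$. Thus $\beta>0$, and by symmetry $\alpha>0$.

We can now write
\begin{equation}\label{bern}
M=\frac{a^4+4a^3b}{\alpha^2}+\frac{6a^2b^2}{\alpha\beta}+\frac{4ab^3+b^4}{\beta^2}.
\end{equation}
This is the mean of a monotone sequence with binomial weights. Along a fixed line $a$ increases with $\lambda$, so $M$ moves monotonically from $\beta^{-2}$ to $\alpha^{-2}$, strictly if $\alpha\ne\beta$.

Assume from now on that $f$ is not affine. Then no tangent has $\alpha,\beta\ge1$. Let $(\lambda_0,\lambda_1)$ be a component of $\{H<0\}$. If $\lambda_1=1$, letting $\lambda\to1$ in $H<0$ and using (C) gives $f(1)=1$. If $\lambda_1<1$, then $M=1$ at $\lambda_1$, so $1$ lies strictly between $\alpha$ and $\beta$. The case $\beta>\alpha$ would make $f$ affine to the left of $\lambda_1$, by \eqref{bern}. Therefore
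\begin{equation}\label{end}
\lambda_1<1\quad\Longrightarrow\quad\alpha(\lambda_1)>1>\beta(\lambda_1)\ \text{ and $f$ is affine on }[\lambda_1,1].
\end{equation}
The symmetric statements hold at $\lambda_0$.

\medskip\noindent\emph{Step 4. The curved part.}
Define $y$ by $f^2=1-w+wy$. The ellipse corresponds to $y\equiv0$, and the chord from $v'$ to $v$ to $y\equiv1$. Using $w'^2=1-4w$, equation \eqref{ode} becomes
\begin{equation}\label{kpp}
\Phi'=\tfrac23w^{1/3}y(1-y)\quad\text{on }(\lambda_0,\lambda_1),\qquad\text{where }\Phi=w^{4/3}y' .
\end{equation}
We also have
\[ wy'=(\alpha^2-1)\frac{\lambda}{1-\lambda}-(\beta^2-1)\frac{1-\lambda}{\lambda}.\]
So $\Phi(\lambda_1)>0$ if $\lambda_1<1$. If $\lambda_1=1$, then $y$ and $wy'$ are bounded near $1$, because $f$ is Lipschitz and $f(1)=1$. In that case $\Phi(1^-)=0$. Likewise $\Phi(\lambda_0^+)\le0$, with equality if $\lambda_0=0$.

It follows that $y\ge0$ on $(\lambda_0,\lambda_1)$. Indeed, on a component of $\{y<0\}$ the function $\Phi$ would decrease strictly from a nonpositive value to a nonnegative one.

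Suppose that $(\lambda_0,\lambda_1)=(0,1)$. Convexity gives $f\le1$, that is, $y\le1$. By \eqref{kpp}, $\int_0^1w^{1/3}y(1-y)=0$. Since $f$ is not affine, $y\equiv0$, and $\varphi^2=q_0$ on the sector.

Suppose next that $\lambda_1<1$. We claim that
\begin{equation}\label{tilt}
2\beta(\lambda_1)>\alpha(\lambda_1).
\end{equation}
The function $\zeta=1/(1-\lambda)$ satisfies
\[ (w^{4/3}\zeta')'=\tfrac23w^{1/3}\frac{2-\lambda}{(1-\lambda)^2}\ge\tfrac23w^{1/3}\zeta .\]
By \eqref{kpp} and $y\geq0$, the Wronskian $w^{4/3}(y'\zeta-y\zeta')$ is nonincreasing. It is nonpositive at $\lambda_0^+$, so $S=(1-\lambda)y$ is nonincreasing on $(\lambda_0,\lambda_1]$. Since $\Phi(\lambda_1)>\Phi(\lambda_0^+)$, we have $y<1$ somewhere in this interval, and hence $S(\lambda_1)<1$. From $f^2=1-\lambda+\lambda^2+\lambda S$ we obtain, at $\lambda_1$,
\[ 2f(2\beta-\alpha)=2f^2-(1+\lambda)(f^2)'=(1-\lambda)(3-S)-\lambda(1+\lambda)S'>0 .\]
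This proves \eqref{tilt}.

\medskip\noindent\emph{Step 5. Matching the sectors.}
We show that $\lambda_1<1$ cannot occur. Otherwise, let $\alpha,\beta$ be the values at $\lambda_1$. By \eqref{end} we have $\varphi(v)=\alpha>1$. By (C), $\varphi$ has a gradient $p$ at $v$, with $p\cdot v=\alpha$ and $p\cdot v'=\beta$. The other neighbor of $v$ in $V$ is $v''=v-v'$. In the sector spanned by $v$ and $v''$, the tangent at $v$ therefore has the end values $\alpha$ and $\tilde\beta=\alpha-\beta$. By \eqref{tilt} and \eqref{end},
\[ \tilde\beta<\alpha/2<\beta<1 .\]
If $\varphi$ is linear on this sector, then $\varphi(v'')=\tilde\beta<1$, contrary to (C). If it is not linear, Steps 3 and 4 apply to it. Since $\varphi(v)>1$, they give $2\tilde\beta>\alpha$, again a contradiction. The case $\lambda_0>0$ is excluded in the same way.

Thus on each sector either $\varphi$ is linear or $\varphi^2=q_0$. If $\varphi(v)>1$, both sectors adjacent to $v$ are of the first kind, and (C) shows that $v/\varphi(v)$ is not an extreme point of the unit ball. The extreme points therefore consist of points of $V$ and of whole arcs. So $\varphi$ is exceptional, and part (iii) is proved. \hfill$\square$

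\subsection{Norms with corners}

We prove part (iv). Let $\varphi(\nu)=1$ and $g(s)=s(1-s)$. Using $U_0$ in \eqref{prof} gives $\sigma_\kappa(\nu)\le1/3+C\tau$, uniformly in $\nu$. Choose $m$ and $u\in\A(m)$ with
\[ |m/\varphi(m)-\nu|\le\tau^2,\qquad E_m(u)/\varphi(m)\le\sigma_\kappa(\nu)+\tau^2 .\]
Write $\xi=\kappa\Delta u$ and $\langle\cdot\rangle=(\kappa\varphi(m))^{-1}\sum_x(\cdot)$. Then $E_m(u)/\varphi(m)=\langle\varphi(\xi)^2+g(u)^2\rangle$, and this quantity is bounded.

Let $\psi:[0,1]\to\R^2$ be smooth. We apply \eqref{tel} to a primitive of $\psi_j$, with $k=e_j$, and use Taylor's formula. This gives
\begin{equation}\label{chain}
\langle\psi(u)\cdot\xi\rangle=\nu\cdot\int_0^1\psi-\frac\tau2\sum_{j=1}^2\langle\psi_j'(u)\xi_j^2\rangle+O\big(\tau^2+\tau^2\langle|\xi|^3\rangle\big).
\end{equation}
As $\tau|\xi|\le\sqrt2$, the last two terms are $O(\tau)$. If $p$ is a subgradient of $\varphi$ at $\nu$, then $\varphi(\xi)^2+g^2\ge2g\,p\cdot\xi$. Taking $\psi=2gp$ yields $\sigma_\kappa(\nu)\ge1/3-C\tau$, uniformly in $\nu$. Hence $\delta_\kappa(\varphi)\le C\tau$.

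Suppose now that $p\pm d$ are distinct subgradients at $\nu$, and put $r=\xi-g(u)\nu$. Since $\varphi(\xi)\ge|p\cdot\xi|+|d\cdot\xi|$,
\[ \varphi(\xi)^2+g^2-2g\,p\cdot\xi\ge(p\cdot r)^2+(d\cdot r)^2\ge c|r|^2 .\]
Therefore $\langle|r|^2\rangle=O(\tau)$. As $\tau|r|$ is bounded, $\langle|\xi|^3\rangle=O(1)$. The Cauchy--Schwarz inequality and \eqref{chain} give
\[ \langle\psi_j'(u)\xi_j^2\rangle=\nu_j\langle\psi_j'(u)g(u)\xi_j\rangle+O(\sqrt\tau)=\nu_j^2\int_0^1\psi_j'g+O(\sqrt\tau).\]
Take $\psi=2g\,(p+\theta d)$, where $\theta:[0,1]\to[-1,1]$ is smooth. We still have $\varphi(\xi)^2+g^2\ge\psi\cdot\xi$. After an integration by parts, \eqref{chain} yields
\[ \sigma_\kappa(\nu)\ge\frac13+\frac\tau2\,(d_1\nu_1^2+d_2\nu_2^2)\int_0^1\theta W'+o(\tau).\]
We optimize in $\theta$, using $\int_0^1|W'|=1/8$, and compare with \eqref{upperV}. The result is
\begin{equation}\label{corner}
\liminf_{\kappa\to\infty}\kappa\,\delta_\kappa(\varphi)\ge\frac{|d_1\nu_1^2+d_2\nu_2^2|}{16}.
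\end{equation}
Since $d\ne0$ is orthogonal to $\nu$, the right-hand side is positive when $\nu_1\nu_2(\nu_1-\nu_2)\ne0$. This completes the proof of Theorem \ref{main}. \hfill$\square$

\section{Consequences for Numerical Computations}

The difference quotients are not specified in \cite{bogosel}. With forward differences, the norms considered there behave as follows.

\begin{itemize}
\item For $\varphi(\xi)=|\xi_1|+|\xi_2|$ we have $\sigma_\kappa=\omega_\kappa\varphi$. By Proposition \ref{gamma}, for every fixed $\kappa$ the minimizers of $F_N$ converge, up to a subsequence, to optimal partitions for $\Per_\varphi$. The same holds if $\kappa$ varies in $[1,4]$, as one sees by extracting a subsequence on which $\kappa$ converges. To recover the optimal total perimeter one divides the minimal energy by $\omega_\kappa$ instead of $1/3$.

\item For the Euclidean norm, \eqref{upper} and \eqref{lower} give, on the unit circle,
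\[ \sigma_\kappa(\nu)=\frac13-\frac{\nu_1^4+\nu_2^4}{360\kappa^2}+O(\kappa^{-4}).\]
Thus $\delta_\kappa\sim1/(720\kappa^2)$. The small constant is consistent with the nearly round minimizers found in \cite{bogosel}.

\item The $\ell^p$ norms with $1<p<\infty$ and the norms $(a\xi_1^2+b\xi_2^2)^{1/2}$ are not multiples of exceptional norms. Their distortion is at least $c\kappa^{-2}$ for large $\kappa$.

\item For the rotated norm $|\xi_1+\xi_2|+|\xi_1-\xi_2|$, take $\nu=(1/2,-1/2)$ and $d=(1,1)$ in \eqref{corner}. We get $\liminf\kappa\delta_\kappa\ge1/32$. A rotation by $\pi/4$ thus turns a norm which is reproduced exactly into one with the worst possible order.
\end{itemize}

A norm is the support function of its Wulff shape. The Hausdorff distance from the Wulff shape of $\sigma_\kappa$ to any homothetic copy of the Wulff shape of $\varphi$ is therefore at least $\frac12\delta_\kappa(\varphi)\min_{|\nu|=1}\varphi(\nu)$. This error remains after the limit $N\to\infty$.

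The lower bounds of Theorem \ref{main} hold beyond a threshold $\kappa_0$ which depends on $\varphi$. They do not exclude that some other norm is reproduced exactly at a smaller value of $\kappa$.

\end{document}
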